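\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}\def\cW{\mathcal{W}}

\begin{document}
\title{Excess sample complexity of partition identification for convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $K$ Gaussian arms and a convex set, we consider the problem of deciding, with error probability at most $\delta$, whether the vector of means lies in the set. The known lower bound $T^*(\mu)L$ on the mean number of samples, where $L=\log(1/\delta)$, is attainable to first order. We ask how many further samples are unavoidable, uniformly over a compact set of means, and how this excess depends on the shape of the convex set. For means outside the set, the excess is $o(\sqrt L)$ exactly when the optimal sampling proportions are unique. For $0<\gamma<1/2$, it is $O(L^\gamma)$ exactly when, in addition, the $\gamma$-th power of each proportion is H\"older continuous of order $1-2\gamma$ in the mean of its own arm. It follows that the excess has order $L^{1/3}$ for every smooth, positively curved body, and order $L^{1/(p+1)}$ for the $\ell_p$ ball. Thus every exponent between $0$ and $1/2$ occurs. We also give the corresponding criterion for means inside the set. The bounds match without logarithmic factors.
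\end{abstract}

\section{Introduction}

Suppose that $K\ge2$ arms can be sampled sequentially, and that arm $i$ produces independent $N(\mu_i,1)$ observations with $\mu_i$ unknown. Let $\cB\ne\RR^K$ be a closed convex set with non-empty interior. Its complement $\cA_1$ and its interior $\cA_2$ partition $\Omega=\cA_1\cup\cA_2$, and the task is to find the component that contains $\mu$. This is the convex case of the partition identification problem of \citet{JK}. An algorithm is $\delta$-PAC if, under every $\mu\in\Omega$, it stops almost surely and names the wrong component with probability at most $\delta$. We write $\tau$ for its number of samples and $L=\log(1/\delta)$.

The lower bound problem solved by \citet{JK} yields a characteristic time $T^*(\mu)$ and optimal sampling proportions, and $\EE_\mu\tau\sim LT^*(\mu)$ is attainable as $\delta\to0$. Two features of their solution prompt this work. First, when $\mu$ lies outside $\cB$, the optimal proportions may give some arms weight zero. Which arms these are depends on $\mu$, and so has to be learned. Second, their algorithm is analysed under the hypothesis that the proportions are unique, which \citet{DK} showed to be unnecessary for first order optimality. What does it cost to learn that an arm may be ignored, and does uniqueness buy anything? Neither question is visible at first order, so we study the following quantity.

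\begin{definition}
The \emph{excess} on a compact set $M\subset\Omega$ is
\[
\cE(M,L)=\inf\,\sup_{\mu\in M}\bigl(\EE_\mu\tau-LT^*(\mu)\bigr),
\]
where the infimum is over algorithms that are $\delta$-PAC on all of $\Omega$. An open set $U$ has excess $O(L^\gamma)$ if $\cE(M,L)=O(L^\gamma)$ for every compact $M\subset U$, and likewise for $o(L^\gamma)$. It has excess of \emph{exact order} $L^\gamma$ if it has excess $O(L^\gamma)$ and $\liminf_{L\to\infty}\cE(M,L)/L^\gamma>0$ for some compact $M\subset U$.
\end{definition}

The supremum over $M$ prevents an algorithm from being tailored to a single instance. We obtain the following results.

\begin{itemize}
\item {\bf Means outside the set:} The excess is always $O(\sqrt L)$, and it is $o(\sqrt L)$ if and only if the optimal proportions $w^*$ are unique. For $0<\gamma<1/2$, it is $O(L^\gamma)$ if and only if, further, each $(w_i^*)^\gamma$ is H\"older of order $1-2\gamma$ in $\mu_i$.

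\item {\bf Curved sets:} Outside any smooth body of positive curvature the excess has exact order $L^{1/3}$. Outside the $\ell_p$ ball it has exact order $L^{1/(p+1)}$. In both cases the hard instances are those at which an arm is about to lose its weight.

\item {\bf Means inside the set:} Here the proportions are always unique. When every arm is relevant to the partition, the excess is $O(L^\gamma)$ if and only if $\nabla T^*$ is H\"older of order $1-2\gamma$.
\end{itemize}

The first order theory goes back to \citet{Chernoff}, and in its $\delta$-PAC form to \citet{KCG} and \citet{GK}. For general partitions of a bounded parameter set, \citet{DKM} obtain a remainder $O(\sqrt{L\log L})$. \citet{PBC} obtain a remainder of order $L^{3/4}$, up to logarithms, for Track-and-Stop. These are upper bounds, and their exponents do not depend on the partition. Second order efficiency with finitely many states of nature was studied by \citet{Keener} and \citet{LL}. A recent preprint \citep{Pre} studies the optimal excess in design problems described by a finite linear program, and finds terms of order $\sqrt L$ among others. To our knowledge, the criteria above, the cube root law and the continuum of exponents are new.

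Small optimal weights are known to matter in other allocation problems. The fast rates of \citet{BP} for strongly convex objectives require an optimum in the interior of the simplex. In stratified sampling, \citet{CM} obtain a slower rate when the weights are not bounded below. Our first algorithm combines the optimistic choice of proportions in \citet{DKM} with the confidence widths of the MOSS policy of \citet{AB}, tuned to a shorter horizon.

Section~\ref{sec:prelim} collects what we need about the lower bound problem. Section~\ref{sec:main} states the main theorems and the lower bounds behind them, and Section~\ref{sec:algo} gives the matching algorithms. All proofs are in the appendices. We treat only Gaussian arms, and we do not determine leading constants or growth slower than every power of $L$.

\section{Preliminaries and the lower bound problem}\label{sec:prelim}

Known unequal variances reduce to unit variances by rescaling the coordinates. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $x_+=\max(x,0)$. Positive constants $c,C$ may change from line to line. They depend on $\cB$, on the compact sets in use and on the constants in the hypotheses, but not on $L$ or $\mu$.

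For $\mu\in\cA_j$, call $n\in[0,\infty)^K$ \emph{feasible} for $\mu$ if
\[
\tfrac12\sum_i n_i(\mu_i-\nu_i)^2\ge1\qquad\text{for all }\nu\notin\cA_j .
\]
Then $T^*(\mu)$ is the minimum of $\sum_in_i$ over feasible $n$. Let $\cW(\mu)$ be the set of minimizers, normalized to sum to one. When it is a singleton we denote its element by $w^*(\mu)$.

Interpolating the partial sums of arm $i$ by independent Brownian bridges gives a process $X_i(n)=\mu_in+W_i(n)$, $n\ge0$, where the $W_i$ are independent standard Brownian motions. Observing $X_i$ up to a real time $n$ costs $\lceil n\rceil$ samples. An algorithm may therefore use fractional samples at an extra cost of at most $K$.

Suppose that an algorithm stops with $N_i$ samples of arm $i$, and put $W=(W_i(N_i))_{i\le K}$. The log likelihood ratio of $\mu$ against $\nu$ is
\[
\Lambda(\nu)=\tfrac12\sum_iN_i(\mu_i-\nu_i)^2+(\mu-\nu)\cdot W .
\]
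If $\EE_\mu\tau<\infty$, Wald's identities give $\EE_\mu W=0$ and $\EE_\mu|W|^2=\EE_\mu\tau$. We use the following form of the change of measure behind the transportation inequality of \citet{KCG}.

\begin{lemma}\label{lem:transport}
For a $\delta$-PAC algorithm, $\mu\in\cA_j$, $\nu\notin\cA_j$ and $y\ge0$,
\[
\PP_\mu\bigl(\text{the answer is correct},\ \Lambda(\nu)\le L-y\bigr)\le e^{-y},
\qquad
\EE_\mu\bigl(L-\Lambda(\nu)\bigr)_+\le3 .
\]
\end{lemma}

\noindent{\bf Outside the set:}
Let $h(a)=\sup_{\nu\in\cB}a\cdot\nu$ and
\begin{equation}\label{eq:D}
D(y)=\max_{\|a\|_1=1}\bigl(a\cdot y-h(a)\bigr).
\end{equation}
The function $D$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. It is positive on $\cA_1$ and negative on $\cA_2$. The next lemma is the Gaussian case of Theorem~3 of \citet{JK}, written in terms of $D$.

\begin{lemma}\label{lem:out}
Let $\mu\in\cA_1$, and let $\nu$ be a point of $\cB$ nearest to $\mu$ in $\|\cdot\|_\infty$. Then $D(\mu)=\|\mu-\nu\|_\infty$, and $\partial D(\mu)$ is the set of maximizers in \eqref{eq:D}. Each $a\in\partial D(\mu)$ satisfies $h(a)=a\cdot\nu$, and $\mu_i-\nu_i=D(\mu)\sign(a_i)$ whenever $a_i\ne0$. Moreover,
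\[
T^*(\mu)=2/D(\mu)^2,
\]
and $a\mapsto(|a_i|)_{i\le K}$ is a bijection from $\partial D(\mu)$ to $\cW(\mu)$.
\end{lemma}

Thus the proportions are unique throughout an open set $U\subset\cA_1$ if and only if $D$ is continuously differentiable there, and then $w_i^*=|\partial_iD|$.

\medskip
\noindent{\bf Inside the set:}
If $\cB$ contains a line parallel to $e_i$, the partition does not depend on $\mu_i$. For means inside the set we exclude such arms.

\begin{assumption}\label{ass}
$\cB$ contains no line parallel to a coordinate axis.
\end{assumption}

\begin{lemma}\label{lem:in}
Under Assumption~\ref{ass}, $T^*$ is convex on $\cA_2$, and the minimizer $n^*(\mu)$ defining it is unique. For compact $M\subset\cA_2$ there are $\rho,c>0$ such that the following hold.
\begin{enumerate}
\item Every coordinate line through a point $y\in M$ contains a point outside $\cA_2$ within distance $\rho$ of $y$. Hence $n_i\ge2/\rho^2$ whenever $n$ is feasible for $y$.
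\item If $\mu,y\in M$, $\lambda\in\partial T^*(\mu)$ and $n$ is feasible for $y$, then
\begin{equation}\label{eq:stab}
\sum_in_i\ \ge\ T^*(\mu)+\lambda\cdot(y-\mu)+c\sum_i\Bigl(\frac1{n_i}-\frac1{n_i^*(\mu)}\Bigr)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

For $\mu\in\cA_2$ we write
\[
\Phi_\mu(y)=T^*(y)-T^*(\mu)-\lambda\cdot(y-\mu)\ge0 .
\]
Statements about $\Phi_\mu$ are meant for every choice of $\lambda\in\partial T^*(\mu)$.

\section{The excess for convex partitions}\label{sec:main}

\subsection{Means outside the set}

\begin{theorem}\label{thm:out}
Let $U\subset\cA_1$ be open.
\begin{enumerate}
\item $U$ has excess $O(\sqrt L)$.
\item If $\cW(\mu)$ is a singleton for every $\mu\in U$, the excess is $o(\sqrt L)$. Otherwise it has exact order $\sqrt L$.
\item Let $0<\gamma<1/2$. Then $U$ has excess $O(L^\gamma)$ if and only if $\cW$ is a singleton throughout $U$ and, for each compact $M\subset U$, there is $H<\infty$ such that
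\begin{equation}\label{eq:H}
\bigl|w_i^*(\mu)^\gamma-w_i^*(\mu')^\gamma\bigr|\le H|\mu_i-\mu_i'|^{1-2\gamma}
\end{equation}
for all $i$ and all $\mu,\mu'\in M$ that differ only in coordinate $i$.
\end{enumerate}
\end{theorem}

The intuition for \eqref{eq:H} is as follows. An arm of weight $w$ receives about $wL$ samples, so its mean is known only to within $x=(wL)^{-1/2}$. If its optimal weight varies by $\Delta w$ over that range, about $Lx\,\Delta w$ samples are wasted. Requiring this to be $O(L^\gamma)$ and substituting $L=1/(wx^2)$ gives $w^{\gamma-1}\Delta w=O(x^{1-2\gamma})$. The next proposition makes the lower bound in this argument precise.

\begin{proposition}\label{prop:lbout}
For compact $M\subset\cA_1$ there is $c\in(0,1]$ such that the following holds for $L\ge1/c$. Let $e=\pm e_i$, $0<x\le c$ and $0\le t\le x$, and let the segment $[y-xe,\,y+2xe]$ lie in $M$. Let $u=a\cdot e$ and $v=a'\cdot e$, where $a\in\partial D(y)$ and $a'\in\partial D(y+te)$. If $0<u\le v$ and $Lux^2\le c$, then
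\[
1+\cE(M,L)_+\ \ge\ c\min\{1/x,\ Lx(v-u)\}.
\]
\end{proposition}

\subsection{Curved sets and polyhedra}

\begin{theorem}\label{thm:ex}
The excess of $\cA_1$ has exact order
\begin{enumerate}
\item $L^{1/(p+1)}$, if $\cB$ is the unit $\ell_p$ ball and $1<p<\infty$;
\item $L^{1/3}$, if $\cB$ is bounded and has a $C^2$ boundary with positive principal curvatures;
\item $\sqrt L$, if $\cB$ is a polyhedron with two non-parallel facets.
\end{enumerate}
\end{theorem}

The exponent for the $\ell_p$ ball tends to $0$ as $p\to\infty$, although it equals $1/2$ for the limiting cube.

\begin{remark}\label{rem:ball}
Let $\cB$ be the Euclidean unit ball. At $\mu=(1,2,0,\dots,0)$ the lower bound problem samples only arm~2. Nevertheless, any $\delta$-PAC algorithm with excess $O(L^{1/3})$ on a neighbourhood of this point has $\EE_\mu N_1\ge cL^{2/3}$.

At $\mu=(0,2,0,\dots,0)$ the optimal proportions are the same, but an algorithm's excess at $\mu$ is at least $\EE_\mu N_1-6$. So a $\delta$-PAC algorithm that forces about $\sqrt t$ samples of each arm by time $t$, as the D-Tracking rule used by \citet{JK} does, has excess at least $c\sqrt L$. The amount of exploration that this rule forces is too small for the first point and too large for the second.
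\end{remark}

\subsection{Means inside the set}

\begin{theorem}\label{thm:in}
Let Assumption~\ref{ass} hold and let $U\subset\cA_2$ be open.
\begin{enumerate}
\item $U$ has excess $O(\sqrt L)$.
\item If $T^*$ is differentiable on $U$, the excess is $o(\sqrt L)$. Otherwise it has exact order $\sqrt L$.
\item Let $0<\gamma<1/2$. Then $U$ has excess $O(L^\gamma)$ if and only if $\nabla T^*$ exists on $U$ and is H\"older of order $1-2\gamma$ on its compact subsets.
\end{enumerate}
\end{theorem}

The mechanism here is different. An algorithm cannot stop much before time $LT^*(\hat\mu)$, where $\hat\mu$ is the vector of sample means. Since $T^*$ is convex, the fluctuations of $\hat\mu$ raise the mean of this time.

\begin{proposition}\label{prop:lbin}
Let Assumption~\ref{ass} hold and let $M\subset\cA_2$ be compact. For all large $L$, all $\mu\in M$ and all $y$ with $\|y-\mu\|_\infty\le L^{-1/2}$,
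\[
L\,\Phi_\mu(y)\le C\bigl(\cE(M,L)_++\log L\bigr).
\]
\end{proposition}

\begin{example}
For the Euclidean unit ball, $n=(2,\dots,2)$ is feasible for $0$, so $T^*(0)\le2K$. The boundary points $\pm K^{-1/2}(1,\dots,1)$ give $T^*(s,\dots,s)\ge2/(K^{-1/2}-|s|)^2$. Thus $T^*$ is not differentiable at $0$, and the excess has exact order $\sqrt L$ inside the ball, against $L^{1/3}$ outside.

For threshold crossing, where $\cB=\{\nu:\max_i\nu_i\le u\}$, the asymmetry is reversed. The exact order outside is $\sqrt L$. Inside, $T^*(\mu)=\sum_i2/(u-\mu_i)^2$ by Theorem~1 of \citet{JK}, so the excess is $O(L^\gamma)$ for every $\gamma>0$.
\end{example}

\section{Algorithms with optimal excess}\label{sec:algo}

Each of our two algorithms tries to confirm one component, with error probability at most $\delta/2$. If it fails, it runs the following \emph{default test} on an independent stream of samples. Sample all arms equally, stop after $n$ samples per arm if
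\[
|D(\hat\mu)|>\sqrt{2\log(8Kn^2/\delta)/n},
\]
and answer according to the sign of $D(\hat\mu)$. Since $D$ is $1$-Lipschitz, a union bound shows that this test errs with probability at most $\delta/2$. It stops almost surely on $\Omega$, and its mean length is $O(L)$ uniformly on compact subsets of $\Omega$.

\subsection{Algorithm 1: means outside the set}

The parameters are $\gamma\in(0,1/2]$, a horizon $T$ and a number $R>0$. Put
\[
b(n)=\sqrt{\frac4{\gamma n}\Bigl(\log\frac{R^2}n\Bigr)_+},\qquad \beta=L+\log(2T).
\]

\noindent{\bf Sampling rule:}
Start with $N_i=1$ for each $i$. In round $t=1,\dots,T$, set $\hat\mu_i=X_i(N_i)/N_i$ and choose
\begin{equation}\label{eq:opt}
a_t\in\argmax_{\|a\|_1=1}\Bigl(a\cdot\hat\mu-h(a)+\sum_i|a_i|\,b(N_i)\Bigr).
\end{equation}
Observe
\[
Y_t=\sum_i\sign(a_{t,i})\bigl(X_i(N_i+|a_{t,i}|)-X_i(N_i)\bigr)-h(a_t),
\]
and increase each $N_i$ by $|a_{t,i}|$. Each round thus spends one sample on a half-space that contains $\cB$, in the proportions that are optimal for that half-space.

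\medskip
\noindent{\bf Stopping rule:}
Announce $\cA_1$ as soon as $Y_1+\dots+Y_t\ge\sqrt{2t\beta}$. If this has not happened by round $T$, run the default test.

\medskip
\noindent{\bf Sample complexity analysis:}
Write $\Delta_i(\mu,x)=D(\mu+xe_i)+D(\mu-xe_i)-2D(\mu)$.

\begin{proposition}\label{prop:ubout}
Algorithm~1 is $\delta$-PAC. Let $M\subset\cA_1$ be compact and $q=(1-\gamma)/\gamma$. Suppose that each $\mu\in M$ has some $w\in\cW(\mu)$ with
\begin{equation}\label{eq:S}
\Delta_i(\mu,x)\le C\bigl((w_ix^2)^{1-\gamma}+|x|^q\bigr)\qquad\text{for all $i$ and all }x\in\RR .
\end{equation}
Then, with $T=\lceil8L/\min_MD^2\rceil$ and $R=T^\gamma$, we have $\EE_\mu\tau\le LT^*(\mu)+O(L^\gamma)$ uniformly on $M$.
\end{proposition}

Since $\Delta_i(\mu,x)\le2|x|$ and $q\ge1$, it suffices to verify \eqref{eq:S} for small $|x|$. For $\gamma=1/2$ it always holds.

\subsection{Algorithm 2: means inside the set}

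Let $M'\subset\cA_2$ be a compact neighbourhood of $M$, and let $\gamma\in(0,1/2]$. Put $\alpha_*=2\gamma/(1+\gamma)$ and $\alpha_j=\alpha_*+2^{-j}(1-\alpha_*)$. Then $\alpha_0=1$ and
\begin{equation}\label{eq:alpha}
\alpha_j>\gamma+(1-\gamma)\alpha_{j-1}/2\qquad(j\ge1).
\end{equation}
Fix $J$ with $\alpha_J<2\gamma$, and fix $\alpha\in(\alpha_J/2,\gamma)$. Let $\beta=L+3K\log L$ and $c_0=\frac12\inf_{y\in M'}\min_in_i^*(y)$.

\medskip
\noindent{\bf Sampling rule:}
Sample in stages $0,\dots,J+1$. Stage $j$ brings the counts up to $N^j$, after which the sample means are $\hat\mu^j$. Here
\begin{gather*}
N_i^0=\lceil c_0L\rceil,\qquad
N_i^j=\bigl\lceil\beta n_i^*(\hat\mu^{j-1})-L^{\alpha_j}\bigr\rceil\quad(1\le j\le J),\\
N_i^{J+1}=\bigl\lceil(\beta+L^\alpha)\,n_i^*(\hat\mu^J)\bigr\rceil .
\end{gather*}
If some $\hat\mu^j$ leaves $M'$, or a count would have to decrease, run the default test.

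\medskip
\noindent{\bf Stopping rule:}
Announce $\cA_2$ if $\inf_{\nu\notin\cA_2}\frac12\sum_iN_i^{J+1}(\hat\mu_i^{J+1}-\nu_i)^2\ge\beta$. Otherwise run the default test.

\begin{proposition}\label{prop:ubin}
Under Assumption~\ref{ass}, Algorithm~2 is $\delta$-PAC for large $L$. If $\Phi_\mu(y)\le C|y-\mu|^{2-2\gamma}$ for $\mu,y\in M'$, then $\EE_\mu\tau\le LT^*(\mu)+O(L^\gamma)$ uniformly on $M$. If $\gamma=1/2$ and $T^*$ is differentiable near $M$, the remainder is $o(\sqrt L)$.
\end{proposition}

\appendix

\section{Proofs of the preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $E$ be the event that the algorithm stops and announces $\cA_j$. Then $\PP_\nu(E)\le\delta$ on the other component. The bound extends to its closure $\RR^K\setminus\cA_j$, because $\PP_\nu(E,\tau\le t)$ is continuous in $\nu$. For any event $F$ determined at time $\tau$,
\[
\PP_\mu(F,\ \Lambda(\nu)\le L-y)\le e^{L-y}\PP_\nu(F).
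\]
Taking $F=E$ proves the first claim. Taking also $F=\{\tau<\infty\}$, we find that $\PP_\mu(\Lambda(\nu)\le L-y)$ is at most $\min\{\delta+e^{-y},e^{L-y}\}$. Integrating the first bound over $[0,2L]$ and the second over $[2L,\infty)$ gives at most $2L\delta+1+\delta\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
By the minimax theorem, the $\ell_\infty$ distance from $y$ to $\cB$ is $\max_{\|a\|_1\le1}(a\cdot y-h(a))$, and its subdifferential is the set of maximizers. On $\cA_1$ the maximum is positive, so the maximizers have norm one. For $a\in\partial D(\mu)$,
\[
D(\mu)=a\cdot\mu-h(a)\le a\cdot(\mu-\nu)\le D(\mu).
\]
Equality throughout gives the two stated properties of $a$. In particular $\nu$ fixes the signs of $a$, so $a\mapsto(|a_i|)$ is injective.

Write $d=D(\mu)$. We have $2/T^*(\mu)=\max_w\inf_{\nu'\in\cB}\sum_iw_i(\mu_i-\nu_i')^2$, where $w$ ranges over probability vectors. Choosing $\nu'=\nu$ bounds this by $d^2$. For $a\in\partial D(\mu)$ and $\nu'\in\cB$, Jensen's inequality gives
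\[
\sum_i|a_i|(\mu_i-\nu'_i)^2\ge(a\cdot(\mu-\nu'))^2\ge d^2 .
\]
Hence $T^*(\mu)=2/d^2$ and $(|a_i|)\in\cW(\mu)$.

Conversely, let $w\in\cW(\mu)$. Then $\nu$ attains the infimum, and $|\mu_i-\nu_i|=d$ whenever $w_i>0$. Put $a_i=w_i(\mu_i-\nu_i)/d$. The first order condition at $\nu$ says that $h(a)=a\cdot\nu$. So $a\in\partial D(\mu)$ and $|a_i|=w_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
If no $\rho$ existed, $\cB$ would contain arbitrarily long segments parallel to one axis and centred in $M$. By compactness it would contain a line, contrary to Assumption~\ref{ass}.

Put $r_i=n_i^{-1/2}$. Then $n$ is feasible for $y$ if and only if $y+\sqrt2\,(r_iv_i)_{i\le K}\in\cB$ for all $|v|\le1$. This condition is convex in $(y,r)$, and so is the objective $\psi(r)=\sum_ir_i^{-2}$. Thus $T^*$ is convex.

The function $\psi$ is strongly convex on $(0,\rho]^K$. Let $r^*$ correspond to a minimizer for $\mu$. Using the midpoint of $(\mu,r^*)$ and $(y,r)$, we get
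\[
T^*(\mu)+\tfrac12\lambda\cdot(y-\mu)\le T^*\Bigl(\frac{\mu+y}2\Bigr)\le\psi\Bigl(\frac{r+r^*}2\Bigr)\le\frac{\psi(r)+T^*(\mu)}2-c|r-r^*|^2 .
\]
Since $|r_i^2-r_i^{*2}|\le2\rho|r_i-r_i^*|$, this gives \eqref{eq:stab}. The case $y=\mu$ gives uniqueness.
\end{proof}

\section{Lower bounds outside the set}\label{app:lb}

We first show that a small excess constrains the realized proportion $N_i/\tau$, and not only the mean counts.

\begin{lemma}\label{lem:pin}
Let $M\subset\cA_1$ be compact and $L$ large. Suppose that a $\delta$-PAC algorithm has $\EE_\mu\tau\le LT^*(\mu)+R$ on $M$, where $1\le R\le L$. Then, for $\mu\in M$,
\begin{equation}\label{eq:long}
\PP_\mu\bigl(\tau\ge L/D(\mu)^2\bigr)\ge0.8 .
\end{equation}
Further, if $\mu'=\mu+se_i\in M$ and some element of $\partial D(\mu')$ has $i$-th coordinate $m>0$, then
\begin{equation}\label{eq:pin}
\EE_\mu\Bigl(s\Bigl[\Bigl(1-\frac s{2D(\mu')}\Bigr)N_i-m\tau\Bigr]\Bigr)_+\le CR .
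\end{equation}
\end{lemma}

\begin{proof}
Let $d=D(\mu)$, and let $\nu\in\cB$ be nearest to $\mu$. Put
\[
V=\tau d^2/2+(\mu-\nu)\cdot W\ \ge\ \Lambda(\nu).
\]
Lemma~\ref{lem:transport} gives $\EE(L-V)_+\le3$, and $\EE V\le L+Rd^2/2$. Hence $\EE(V-L)_+\le CR$. Also $V\ge L-30$ with probability at least $0.9$. By Chebyshev's inequality, $|(\mu-\nu)\cdot W|\le L/4$ with probability at least $1-C/L$. These two facts give \eqref{eq:long}.

Let $d'=D(\mu')$, and let $\nu'\in\cB$ be nearest to $\mu'$. By Lemma~\ref{lem:out}, $\mu_i-\nu_i'=d'-s$, and $|\mu_k-\nu_k'|\le d'$ for $k\ne i$. Since $d\ge d'-ms$, we have $d'^2\le d^2+2d'ms$. Put $\theta=(\nu-\nu')/2$ and $\Xi=\theta\cdot W-\frac12\sum_kN_k\theta_k^2$. At the midpoint $\nu''=(\nu+\nu')/2\in\cB$,
\begin{align*}
\Lambda(\nu'')&=\tfrac14\sum_kN_k\bigl((\mu_k-\nu_k)^2+(\mu_k-\nu_k')^2\bigr)+(\mu-\nu)\cdot W+\Xi\\
&\le V+\Xi-\frac{d's}2\Bigl[\Bigl(1-\frac s{2d'}\Bigr)N_i-m\tau\Bigr].
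\end{align*}
So the subtracted term is at most $(V-L)+\Xi+(L-\Lambda(\nu''))$. Now $e^\Xi$ is a stopped exponential martingale, so $\EE\,\Xi_+\le\EE e^\Xi\le1$. Lemma~\ref{lem:transport} applied to $\nu''$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lbout}]
After a reflection, $e=e_i$. Put $R=1+\cE(M,L)_+$, and take an algorithm whose excess on $M$ is at most $R$. We may assume that $R\le L$ and $Rx\le c$, since otherwise there is nothing to prove. The constants $C$ below do not depend on $c$.

Let $\PP_0$ and $\PP_1$ be the laws of the stopped history under $y-xe_i$ and $y+(t+x)e_i$. Put $\kappa=1/(2\min_MD)$, and take $c$ so small that $\kappa x\le1/2$. Applying \eqref{eq:pin} with $(s,m)=(x,u)$ and with $(s,m)=(-x,v)$ gives
\begin{equation}\label{eq:two}
\EE_0\bigl((1-\kappa x)N_i-u\tau\bigr)_+\le CR/x,\qquad
\EE_1\bigl(v\tau-(1+\kappa x)N_i\bigr)_+\le CR/x .
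\end{equation}
The first inequality implies $\EE_0N_i\le C(uL+R/x)$. Therefore
\[
KL(\PP_0\|\PP_1)=\tfrac12(t+2x)^2\,\EE_0N_i\le C(Lux^2+Rx)\le Cc .
\]
For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$.

By Markov's inequality, each variable in \eqref{eq:two} is at most $10CR/x$ with probability at least $0.9$ under its own law. Both bounds therefore hold, together with $\tau\ge L/C$ from \eqref{eq:long}, with $\PP_0$-probability at least $1-0.1-0.35-0.2>0$. On this event, eliminating $N_i$ gives
\[
v\tau\le(1+4\kappa x)u\tau+CR/x .
\]
Hence $Lx(v-u)\le4\kappa Lux^2+CR\le CR$. Decreasing $c$ once more proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:out}]
Suppose that $\cW(y)$ is not a singleton. The projection of the convex set $\partial D(y)$ on some coordinate is then an interval of positive length, so it contains two distinct non-zero numbers of the same sign. Apply Proposition~\ref{prop:lbout} on a small closed ball around $y$, with $t=0$ and $x=\sqrt{c/L}$. It gives $\liminf\cE(M,L)/\sqrt L>0$.

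Now suppose that $U$ has excess $O(L^\gamma)$ with $\gamma<1/2$. By the preceding paragraph, $D$ is continuously differentiable on $U$. It suffices to prove \eqref{eq:H} when $\mu$ and $\mu'$ are close, and we use Proposition~\ref{prop:lbout} on a compact neighbourhood of $M$.

Let $y$ and $y+xe$ lie on $[\mu,\mu']$, and suppose that the derivatives $u,v$ of $D$ in direction $e$ at these points satisfy $0<u\le v$. Take $t=x$ and $L=c/(vx^2)$, which is large because $v\le1$ and $x$ is small. Then $Lx(v-u)\le1/x$, so the proposition gives
\[
\frac{v-u}{vx}\le C(vx^2)^{-\gamma}.
\]
Thus $v^\gamma-u^\gamma\le v^{\gamma-1}(v-u)\le Cx^{1-2\gamma}$. The segment $[\mu,\mu']$ splits into at most three pieces, on which $\partial_iD$ is negative, zero and positive. By continuity the bound holds on the closure of each piece, and \eqref{eq:H} follows.
\end{proof}

\section{Analysis of Algorithm 1}

For the analysis, let the sampling rule run for all $T$ rounds. Write $N_{t,i}$ for the count of arm $i$ at the start of round $t$. Define
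\[
g_t(y)=D(y)-a_t\cdot y+h(a_t)\ge0,\qquad G=\sum_{t\le T}g_t(\mu).
\]
Given the past, $Y_t$ is normal with mean $a_t\cdot\mu-h(a_t)=D(\mu)-g_t(\mu)$ and variance one. Let $Z_t$ be the standard Gaussian random walk formed by the centred $Y_t$.

\begin{proof}[Proof of Proposition~\ref{prop:ubout}]
If $\mu\in\cB$, then $Y_1+\dots+Y_t\le Z_t$. The probability of announcing $\cA_1$ by round $T$ is then at most $Te^{-\beta}=\delta/2$. So the algorithm is $\delta$-PAC.

Now let $\mu\in M$, $d=D(\mu)$ and $\Delta_i(x)=\Delta_i(\mu,x)$. Take $a\in\partial D(\mu)$ with $|a_i|=w_i$. Steps 1 to 3 hold for every $R$ and do not use \eqref{eq:S}.

\medskip
\noindent\emph{Step 1: reduction to $\EE G$.}
Let $\sigma\le T$ be the last round actually played. The algorithm did not stop at $\sigma-1$, and $\sqrt{2t\beta}\le dt/2+\beta/d$. Hence
\[
d(\sigma-1)/2\le\beta/d+G-Z_{\sigma-1}.
\]
Since $\EE Z_\sigma=0$, we have $-\EE Z_{\sigma-1}\le\EE\max_{t\le T}(Z_t-Z_{t-1})\le\sqrt{2\log T}$.

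For large $L$ we have $\beta/d\le dT/4$, so the default test is run only if $G-Z_T\ge dT/4$. This has probability at most $C(1+\EE G)/L$, and the test has mean length $O(L)$. Therefore
\begin{equation}\label{eq:red}
\EE_\mu\tau\le LT^*(\mu)+C(\EE G+\log L).
\end{equation}

\noindent\emph{Step 2: the confidence box.}
Let $y_t$ be the point of the box $\prod_i[\hat\mu_i-b(N_{t,i}),\hat\mu_i+b(N_{t,i})]$ closest to $\mu$, and put $z_{t,i}=|y_{t,i}-\mu_i|$. Then $z_{t,i}\le\zeta/R$, where
\[
\zeta=R\,\max_i\,\sup_{n>0}\bigl(|W_i(n)|/n-b(n)\bigr)_+ .
\]
By Brownian scaling the law of $\zeta$ does not depend on $R$. We claim that $\EE\zeta^{2q}<\infty$.

To see this, take $R=1$ and let $\xi=\sup_{s\le1}|W_1(s)|$, so that $\PP(\xi>x)\le2e^{-x^2/2}$. By time inversion, the supremum over $n\ge1$ has the law of $\xi$. For $k\ge0$, the supremum over $[2^{-k-1},2^{-k}]$ is stochastically at most
\[
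2^{k/2+1}\bigl(\xi-\sqrt{(2k/\gamma)\log2}\bigr)_+ .
\]
The moment of order $2q$ of this variable is at most $C2^{kq-k/\gamma}=C2^{-k}$. Summing over $k$ proves the claim.

\medskip
\noindent\emph{Step 3: the loss in one round.}
Since $a$ is a subgradient, $D(\mu+xe_i)\le D(\mu)+a_ix+\Delta_i(x)$. Combining this with $g_t(\mu+xe_i)\ge0$, for both signs of $x$, gives
\begin{equation}\label{eq:key}
|a_i-a_{t,i}|\,|x|\le g_t(\mu)+\Delta_i(x)\qquad\text{for all }x .
\end{equation}
The point $y_t$ lies in the box, so \eqref{eq:opt} implies $g_t(y_t)\le2\sum_i|a_{t,i}|b(N_{t,i})$. By convexity of $g_t$, and then by \eqref{eq:key} with $x=2Kz_{t,i}$,
\[
g_t(\mu)\le g_t(y_t)+\sum_i|a_i-a_{t,i}|\,z_{t,i}\le g_t(y_t)+\tfrac12g_t(\mu)+\frac1{2K}\sum_i\Delta_i(2Kz_{t,i}).
\]
The function $b$ is non-increasing, and $N_{t+1,i}\le2N_{t,i}$. So $\sum_t|a_{t,i}|b(N_{t,i})\le\int_0^\infty b(n/2)\,dn=CR$. Summing over the rounds,
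\begin{equation}\label{eq:G}
G\le CR+\frac1K\sum_{t\le T}\sum_i\Delta_i(2Kz_{t,i}).
\end{equation}

\noindent\emph{Step 4: the counts follow the optimal weights.}
From now on $R=T^\gamma$, that is, $T=R^{q+1}$. Put $\Gamma=1+G/R$, which is finite almost surely. Since $(w_ix^2)^{1-\gamma}=(w_i|x|)^{1-\gamma}(|x|^q)^\gamma$, Young's inequality and \eqref{eq:S} give $\Delta_i(x)\le w_i|x|/2+C|x|^q$. Taking $x=1/R$ in \eqref{eq:key}, we find
\[
|a_{t,i}|\ge w_i/2-Rg_t(\mu)-CR^{1-q}.
\]
Summing over the rounds before $t$, and using $N_{1,i}=1$, gives $N_{t,i}\ge tw_i/2-C_1R^2\Gamma$ for a constant $C_1$.

\medskip
\noindent\emph{Step 5: conclusion.}
Insert \eqref{eq:S} into \eqref{eq:G}. For each $i$, the terms $z_{t,i}^q$ sum to at most $T(\zeta/R)^q=R\zeta^q$. It remains to bound $\sum_t(w_iz_{t,i}^2)^{1-\gamma}$ for an arm with $w_i>0$.

Let $t_0\le T$ be the number of rounds with $tw_i\le4C_1R^2\Gamma$. These rounds contribute at most
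\[
t_0\Bigl(\frac{w_i\zeta^2}{R^2}\Bigr)^{1-\gamma}=t_0^\gamma\Bigl(\frac{t_0w_i\zeta^2}{R^2}\Bigr)^{1-\gamma}\le CR\,(\Gamma\zeta^2)^{1-\gamma}.
\]
In the other rounds $N_{t,i}\ge tw_i/4$ by Step~4, so
\[
w_iz_{t,i}^2\le\eta_{t,i}:=w_i\sup_{n\ge tw_i/4}\bigl(W_i(n)/n\bigr)^2 .
\]
Time inversion and Doob's inequality give $\EE\eta_{t,i}\le16/t$. Hence $\EE\sum_{t\le T}\eta_{t,i}^{1-\gamma}\le CT^\gamma=CR$.

Altogether $\Gamma\le S+C(\Gamma\zeta^2)^{1-\gamma}$, for a random variable $S$ with $\EE S\le C$. Young's inequality turns this into $\Gamma\le2S+C\zeta^{2q}$. By Step~2, $\EE G\le CR$, and \eqref{eq:red} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:out}]
Part~1 is Proposition~\ref{prop:ubout} with $\gamma=1/2$.

For part~2, put $\omega(x)=\sup_{\mu\in M}\max_i\Delta_i(\mu,x)$ for $x\ge0$. This function is non-decreasing and at most $2x$. It is $o(x)$ as $x\to0$, since $\nabla D$ is uniformly continuous near $M$. Run Algorithm~1 with the same $T$, with $\gamma=1/2$ and with $R=\varepsilon\sqrt T$. By \eqref{eq:G} and dominated convergence,
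\[
\EE G\le C\varepsilon\sqrt T+T\,\EE\,\omega(2K\zeta/R)=C\varepsilon\sqrt T+o(\sqrt T).
\]
As $\varepsilon$ is arbitrary, \eqref{eq:red} gives $\cE(M,L)=o(\sqrt L)$.

For part~3, we derive \eqref{eq:S} from \eqref{eq:H}, used on a compact neighbourhood of $M$. For small $|s|$, let $f(s)$ be the value of $\sign(\partial_iD)|\partial_iD|^\gamma$ at $\mu+se_i$. By \eqref{eq:H}, splitting at a zero if the sign changes, $f$ is H\"older of order $1-2\gamma$. The mean value theorem applied to $f\mapsto\sign(f)|f|^{1/\gamma}$ gives
\begin{align*}
|\partial_iD(\mu+se_i)-\partial_iD(\mu)|&\le C\bigl(w_i^\gamma+|s|^{1-2\gamma}\bigr)^q|s|^{1-2\gamma}\\
&\le C\bigl(w_i^{1-\gamma}|s|^{1-2\gamma}+|s|^{q-1}\bigr).
\end{align*}
Integrating in $s$ gives \eqref{eq:S}.
\end{proof}

\section{Curved sets and polyhedra}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
The lower bounds in parts 1 and 2 come from one observation. Suppose that, for some $\mu\in\cA_1$, $p>1$ and $A>0$,
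\begin{equation}\label{eq:onset}
\partial_1D(\mu+se_1)\sim As^{p-1}\qquad\text{as }s\downarrow0 .
\end{equation}
Apply Proposition~\ref{prop:lbout} with $y=\mu+xe_1$ and $t=x=\varepsilon L^{-1/(p+1)}$. Then $Lux^2\to A\varepsilon^{p+1}$, which is below $c$ for small $\varepsilon$. Both $1/x$ and $Lx(v-u)\sim A(2^{p-1}-1)Lx^p$ have order $L^{1/(p+1)}$. So the excess on a neighbourhood of $\mu$ is at least of this order.

\medskip
\noindent\emph{Part 1.}
Put $\xi_i=(|\mu_i|-D(\mu))_+$. The nearest point of the ball is $(\sign(\mu_i)\xi_i)_{i\le K}$, and $\sum_i\xi_i^p=1$. The normal direction there is unique, so Lemma~\ref{lem:out} gives
\begin{equation}\label{eq:lp}
\partial_iD(\mu)=\sign(\mu_i)\,\xi_i^{p-1}\Big/\sum_k\xi_k^{p-1}.
\end{equation}
Each $\xi_i$ is Lipschitz in $\mu$ and lies in $[0,1]$, and the denominator is at least one. For $\gamma=1/(p+1)$ we have $(p-1)\gamma=1-2\gamma$. Thus $(w_i^*)^\gamma$ is a Lipschitz function of $(\xi_k^{1-2\gamma})_{k\le K}$, and \eqref{eq:H} holds.

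At $\mu=(1,2,0,\dots,0)$ we have $D=1$ and $\partial_1D=0$. So $\xi_1=s+o(s)$ at $\mu+se_1$, and \eqref{eq:onset} holds with $A=1$.

\medskip
\noindent\emph{Part 2.}
A compact $C^2$ boundary satisfies a uniform interior ball condition. So there is $r>0$ such that every boundary point lies in a Euclidean ball of radius $r$ contained in $\cB$. Given $\mu\in M$, take such a ball at the point of $\cB$ nearest to $\mu$, and let $D'$ be the function \eqref{eq:D} for this ball. Then $D\le D'$, with equality at $\mu$. By \eqref{eq:lp} with $p=2$, $\nabla D'$ is Lipschitz outside the ball, with a constant depending only on $r$ and $K$. Hence $\Delta_i(\mu,x)\le Cx^2$ for small $|x|$. This implies that $D$ is differentiable at $\mu$, and it gives \eqref{eq:S} with $\gamma=1/3$.

For the lower bound we use the following facts \citep[Section~2.5]{Schneider}. The function $h$ is $C^2$ away from the origin, and $\nabla h(a)$ is the boundary point with normal $a$. The Hessian of $h$ at $a$ annihilates $a$ and is positive definite on $a^\perp$.

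For small $u\ge0$, put
\[
a(u)=ue_1+(1-u)e_2,\qquad\nu(u)=\nabla h(a(u)),\qquad d(u)=1+\nu_2(0)-\nu_2(u).
\]
Let $\mu(u)$ have first coordinate $\nu_1(u)+d(u)$, and let its other coordinates be those of $\nu(0)+e_2$. Then
\[
\|\mu(u)-\nu(u)\|_\infty=d(u)=a(u)\cdot\mu(u)-h(a(u)),
\]
so $\nabla D(\mu(u))=a(u)$. Only the first coordinate of $\mu(u)$ varies, and its derivative at $u=0$ is
\[
(e_1-e_2)^\top\nabla^2h(e_2)(e_1-e_2)=\partial_{11}h(e_2)>0 .
\]
This gives \eqref{eq:onset} with $p=2$.

\medskip
\noindent\emph{Part 3.}
On $\cA_1$, $D$ is the value of a linear program, so its gradient takes finitely many values. The two open half-spaces cut off by non-parallel facets have a connected union, contained in $\cA_1$. If $D$ were differentiable there, its gradient would be continuous and hence constant. But just outside the relative interior of each facet, the gradient is normal to that facet. So $\cW$ is not a singleton everywhere, and Theorem~\ref{thm:out} applies.
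\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:ball}]
Let $\mu=(1,2,0,\dots,0)$ and $x=AL^{-1/3}$. Apply Lemma~\ref{lem:pin} at $\mu+2xe_1$, with $s=-x$, $m\sim x$ and $R=O(L^{1/3})$. Under that mean, with probability at least $0.7$,
\[
N_1\ge cxL-CR/x\ge L^{2/3},
\]
provided $A$ is a large constant. If $\EE_\mu N_1=o(L^{2/3})$ along a sequence, the divergence $2x^2\EE_\mu N_1$ between the two laws tends to zero. Then $\PP_\mu(N_1\ge L^{2/3})\ge0.7-o(1)$, a contradiction.

At $\mu=2e_2$ we have $T^*(\mu)=2$. Lemma~\ref{lem:transport} with $\nu=e_2$ gives $\EE_\mu N_2\ge2L-6$, so the excess at $\mu$ is at least $\EE_\mu N_1-6$. Suppose that $N_1\ge\sqrt\tau-C$. Then either the excess exceeds $L$, or \eqref{eq:long} gives $\EE_\mu N_1\ge c\sqrt L$.
\end{proof}

\section{Analysis inside the set}

Let $\cG$ be the event that $|W_i(n')-W_i(n)|\le\sqrt{n'-n}\,\log L$ for all $i$ and all integers $0\le n\le n'\le L^2$. A union bound gives $\PP(\cG^c)\le L^{-3}$ for large $L$. On $\cG$, for integers $cL\le n\le n'\le L^2$,
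\begin{equation}\label{eq:mod}
\Bigl|\frac{W_i(n)}n\Bigr|\le\frac{C\log L}{\sqrt L},\qquad
\Bigl|\frac{W_i(n')}{n'}-\frac{W_i(n)}n\Bigr|\le\frac{C\sqrt{n'-n}\,\log L}L .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lbin}]
Put $R=\cE(M,L)_++\log L$, and take an algorithm whose excess on $M$ is at most $R$. Since $T^*$ is locally Lipschitz, we may assume that $R\le\sqrt L$. Use Lemma~\ref{lem:in} on a compact neighbourhood of $M$.

The set $\{\nu\notin\cA_2:\|\nu-\mu\|_\infty\le2\rho\}$ contains an $L^{-3}$-net with at most $CL^{3K}$ points. Let $F$ be the event that $\cG$ holds, that $\tau\le L^2$, and that $\Lambda>L-(3K+1)\log L$ on the net. By Lemma~\ref{lem:transport} and Markov's inequality, $\PP_\mu(F^c)\le C/L$. On $F$, the gradient of $\Lambda$ is $O(L^2)$ within distance $2\rho$ of $\mu$. So
\[
\Lambda(\nu)\ge L':=L-(3K+2)\log L
\]
on the whole set.

Applied to a point on the $i$-th coordinate line through $\mu$, this gives $N_i\rho^2/2+\rho\sqrt{N_i}\log L\ge L'$. Hence $N_i\ge L/\rho^2$. By \eqref{eq:mod}, the ellipsoid $\{\nu:\frac12\sum_iN_i(\hat\mu_i-\nu_i)^2<L'\}$ then lies within $\ell_\infty$ distance $2\rho$ of $\mu$. Also
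\[
\tfrac12\sum_iN_i(\hat\mu_i-\nu_i)^2=\Lambda(\nu)+\sum_i\frac{W_i(N_i)^2}{2N_i}\ge\Lambda(\nu).
\]
Therefore, on $F$, the vector $n=N/L'$ is feasible for $\hat\mu$.

Write $n^*=n^*(\mu)$ and $Q=\sum_i(1/n_i-1/n_i^*)^2$. Average \eqref{eq:stab} with the inequality $\sum_in_i\ge T^*(\hat\mu)$, and use $\hat\mu_i-\mu_i=W_i(N_i)/(L'n_i)$. On $F$,
\begin{align*}
\frac\tau{L'}&\ge T^*(\mu)+\lambda\cdot(\hat\mu-\mu)+\frac12\Phi_\mu(\hat\mu)+\frac c2Q\\
&\ge T^*(\mu)+\sum_i\frac{\lambda_iW_i(N_i)}{L'n_i^*}-\frac{C|W|^2}{L^2}+\frac12\Phi_\mu(\hat\mu)+\frac c4Q .
\end{align*}
Now $\EE|W|^2\le CL$, and $|\EE[W;F]|=|\EE[W;F^c]|\le C$ by the Cauchy--Schwarz inequality. Taking expectations on $F$ gives
\begin{equation}\label{eq:PhiQ}
\EE\bigl[\Phi_\mu(\hat\mu)+Q;\,F\bigr]\le CR/L .
\end{equation}

Since $R\le\sqrt L$, with probability $1-o(1)$ both $F$ and $Q\le L^{-1/4}$ hold. In that case $|N_i-k_i|\le CL^{7/8}$, where $k_i=\lceil Ln_i^*\rceil$, and \eqref{eq:mod} gives $\hat\mu_i-\mu_i=W_i(k_i)/k_i+o(L^{-1/2})$. The variables $W_i(k_i)/k_i$ are independent centred normals with variance at least $c/L$. So, for each $\varepsilon\in\{-1,1\}^K$, with probability at least $c$ the event $F$ holds and $\varepsilon_i(\hat\mu_i-\mu_i)\ge L^{-1/2}$ for all $i$.

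By \eqref{eq:PhiQ}, some point $y^\varepsilon\in\cA_2$ satisfying these $K$ inequalities has $\Phi_\mu(y^\varepsilon)\le CR/L$. A comparison of support functions shows that the convex hull of the $y^\varepsilon$ contains $\mu+L^{-1/2}[-1,1]^K$. Convexity of $\Phi_\mu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ubin}]
All counts before the default test are at most $CL\le L^2$. Suppose that $\mu\in\cA_1$ and the last stage announces $\cA_2$. Then $\sum_iW_i(n_i)^2/(2n_i)\ge\beta$ for some integer vector $n\in[1,L^2]^K$. By the Chernoff bound for the chi-square law, this has probability at most $L^{2K}\beta^{K/2}e^{1-\beta}\le\delta/2$ for large $L$. So the algorithm is $\delta$-PAC.

Now let $\mu\in M$. Since $n^*$ is bounded on $M'$, \eqref{eq:stab} and the hypothesis give
\begin{equation}\label{eq:holder}
|n^*(y)-n^*(y')|\le C|y-y'|^{1-\gamma}\qquad(y,y'\in M').
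\end{equation}

We first show that on $\cG$ the default test is not used. By \eqref{eq:mod}, all the estimates lie in $M'$. Stage~1 adds between $0$ and $CL^{\alpha_0}$ samples to each arm. Suppose that stage $j\le J$ adds at most $CL^{\alpha_{j-1}}$. Then \eqref{eq:mod}, \eqref{eq:holder} and \eqref{eq:alpha} give
\[
\beta\,|n^*(\hat\mu^j)-n^*(\hat\mu^{j-1})|\le CL^{\gamma+(1-\gamma)\alpha_{j-1}/2}\log L=o(L^{\alpha_j}).
\]
So stage $j+1$ adds $(1+o(1))L^{\alpha_j}$ samples to each arm; for $j=J$ we use $\alpha<\gamma<\alpha_J$. By induction no count has to decrease, and
\[
|\hat\mu^{J+1}-\hat\mu^J|\le CL^{\alpha_J/2-1}\log L=o(L^{\alpha-1}).
\]
In the norm $v\mapsto(\frac12\sum_in_i^*(\hat\mu^J)v_i^2)^{1/2}$, every $\nu\notin\cA_2$ is at distance at least one from $\hat\mu^J$. The final statistic is therefore at least $(\beta+L^\alpha)(1-o(L^{\alpha-1}))^2\ge\beta$, as required.

On $\cG$ we thus have
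\[
\tau\le\beta T^*(\hat\mu^J)+CL^\alpha=\beta T^*(\mu)+\beta\lambda\cdot(\hat\mu^J-\mu)+\beta\Phi_\mu(\hat\mu^J)+CL^\alpha ,
\]
while $\EE[\tau;\cG^c]=o(1)$. Let $W^J$ be the vector of centred sums at the end of stage $J$, or at the start of the default test if that comes earlier. By Wald's identities and the Cauchy--Schwarz inequality, $\EE[W^J;\cG]=o(1)$. On $\cG$, \eqref{eq:mod} and \eqref{eq:holder} give
\[
\beta(\hat\mu_i^J-\mu_i)=\frac{\beta W_i^J}{N_i^J}=\frac{W_i^J}{n_i^*(\mu)}+O\bigl((L^{\alpha_J-1/2}+L^{\gamma/2})\log^2L\bigr).
\]
The error term is $o(L^\gamma)$, since $\alpha_J<2\gamma\le\gamma+1/2$. Hence
\[
\EE_\mu\tau\le LT^*(\mu)+\beta\,\EE[\Phi_\mu(\hat\mu^J);\cG]+o(L^\gamma).
\]

Finally, $|\hat\mu^J-\mu|\le\xi/\sqrt L$, where $\xi^2=L\sum_i\sup_{n\ge c_0L}(W_i(n)/n)^2$. The law of $\xi$ does not depend on $L$, and $\EE\xi^2<\infty$. So the middle term is $O(L^\gamma)$. If $T^*$ is differentiable near $M$, then $\Phi_\mu(y)=o(|y-\mu|)$ uniformly in $\mu\in M$. For $\gamma=1/2$, dominated convergence then shows that the middle term is $o(\sqrt L)$.
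\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}]
Take $M'\subset U$. The hypothesis of Proposition~\ref{prop:ubin} always holds for $\gamma=1/2$, since $T^*$ is locally Lipschitz. It holds for $\gamma<1/2$ when $\nabla T^*$ is H\"older of order $1-2\gamma$. This proves the upper bounds.

If $T^*$ is not differentiable at $\mu$, then $\Phi_\mu(\mu+xv)\ge cx$ for some unit vector $v$ and all small $x>0$. Proposition~\ref{prop:lbin} then gives an excess of at least $c\sqrt L$.

If $U$ has excess $O(L^\gamma)$ with $\gamma<1/2$, then $T^*$ is differentiable on $U$. Proposition~\ref{prop:lbin} with $L=|y-\mu|^{-2}$ gives $\Phi_\mu(y)\le C|y-\mu|^{2-2\gamma}$ for $y$ near $\mu$, uniformly in $\mu\in M$. For small $x=|y-\mu|$ and any unit vector $v$, convexity yields
\[
x\,\bigl(\nabla T^*(y)-\nabla T^*(\mu)\bigr)\cdot v\le\Phi_\mu(y+xv)-\Phi_\mu(y)\le Cx^{2-2\gamma}.
\]
This is the required H\"older bound.
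\end{proof}

\end{document}
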